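\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\,\mathrm d}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Weak convergence and efficiency of Bayes estimators\\ beyond locally polynomial losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study parametric Bayes estimators under losses that need have neither a single local order nor a limit under rescaling. We extend the weak convergence theorem of Requadt, Li and Munk from powers to general doubling scales, and remove its growth and moment conditions. For losses with a convex structure we prove asymptotic efficiency without assuming that the posterior risk converges. In smooth models the loss may lie between two different powers of the distance, and we determine exactly how far apart the exponents may be. As a consequence, in every smooth $d$-parameter model on a Polish space, Bayes estimators under the Wasserstein loss $W_p^p$ are efficient if $p<1+1/d$. On the real line, $p<2$ suffices. Both thresholds are sharp. For arbitrary $p$, efficiency holds whenever the loss has the same local order in all directions.
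\end{abstract}

\section{Introduction}

By the Bernstein--von Mises (BvM) theorem, the posterior in a regular parametric model is close to a normal distribution centered at an efficient estimator. One therefore expects a Bayes estimator $\hat\theta_n$ to be efficient under any reasonable symmetric loss $\ell(t,\vt)$. The classical results of this kind concern functions of $t-\vt$ \cite{BY,Chao} or of $\sqrt n(t-\vt)$ \cite{IH,vdV}; see \cite{Ogi} for quasi-likelihoods. Bunke and Milhaud \cite{BM} allow losses with translation-invariant global bounds. Yano \cite{Yano} obtains second-order expansions for smooth losses with a positive definite Hessian.

The closest work is that of Requadt, Li and Munk \cite{RLM}, which requires neither translation invariance nor smoothness of the loss. Besides the BvM conditions and a prior-integrable envelope, their main result \cite[Theorem 2]{RLM} assumes the following at the true parameter $\vt_0\in\R^d$.
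\begin{itemize}
\item[(R1)] Near $\vt_0$, $\ell(t,\vt)\asymp\norm{t-\vt}^p$ for one exponent $p$, and the prior has a $p$th moment.
\item[(R2)] The loss grows at most like $\exp(c\norm\vt^a)$ with $a<2$.
\item[(R3)] The rescaled posterior risk converges weakly to the Gaussian risk of a limiting loss, and this limit is continuous with a unique minimizer $G$.
\end{itemize}
It concludes that $\sqrt n(\hat\theta_n-\vt_0)$ converges weakly to $G$ if $\hat\theta_n$ is consistent. The authors suggest that slowly varying factors might be admissible in (R1). Their main motivation is the Wasserstein distance $W_p$, and they leave open the differentiability question on which their route to general $p$ depends.

For Wasserstein losses both (R1) and (R3) are restrictive. Derivatives of $W_p$ on the diagonal are known in special settings, such as finite spaces \cite{SM} and Gaussian-smoothed measures \cite{GKNR}, but in general the rescaled loss has no limit. Moreover, $W_p^p$ is of order $\norm{t-\vt}$ in directions that move mass across a gap in the support, and can be of order $\norm{t-\vt}^p$ in others. This already happens in simple models with an atom. Our contributions are the following.
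\begin{itemize}
\item[(i)] Theorem~\ref{t:main} contains \cite[Theorem 2]{RLM}. It replaces (R1) by a weaker scaling condition, drops (R2) and the prior moment, and gives an efficiency criterion that involves no limiting loss. Theorem~\ref{t:lift} verifies this criterion for jointly convex discrepancies of a single local order. Both use only the BvM conditions on the model.
\item[(ii)] Theorem~\ref{t:two} treats smooth models and losses with $\norm{t-\vt}^p\lesssim\ell(t,\vt)\lesssim\norm{t-\vt}^q$. If on balls of radius $r$ the loss is within $O(r^\gamma)$ of an even convex function of $t-\vt$, where $\gamma\le q+1$, then efficiency is guaranteed exactly when
\[
p+(d-1)(p/q-1)<\gamma .
\]
\item[(iii)] Theorem~\ref{t:W} gives efficiency under $W_p^p$ for $p<1+1/d$ on every Polish space and for $p<2$ on $\R$, and shows that both bounds are sharp. For any $p$, the two-sided bound in (R1) suffices. No differentiability of $W_p$ and no regularity of the support are needed.
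\end{itemize}

\emph{Organization of the paper.} Section~\ref{s:frame} fixes the setting. Section~\ref{s:weak} contains the weak convergence theorem, Section~\ref{s:eff} the efficiency theorems and Section~\ref{s:ex} the applications. Section~\ref{s:disc} discusses limitations. The proofs are in the appendices.

\emph{Notation.} We put $B_r=\{\vt:\norm{\vt-\vt_0}\le r\}$ and $r_n=n^{-1/2}$. Positive constants $c,C$ may change from line to line. The symbols $o_P$, $O_P$ and $\rightsquigarrow$ (weak convergence) refer to $P_{\vt_0}^n$, whereas $\E$ integrates auxiliary variables only. A function is \emph{quasiconvex} if its sublevel sets are convex. A set $U$ is \emph{symmetric} if $U=-U$.

\section{Framework and preparatory results}\label{s:frame}

Let $\{P_\vt:\vt\in\Theta\subseteq\R^d\}$ be a dominated family on $\mathcal X$, let $\Pi$ be a prior probability, and let $X_1,\dots,X_n$ be i.i.d.\ from $P_{\vt_0}$, with $\vt_0$ interior to $\Theta$. We assume that $P_{\vt_0}^n$ is absolutely continuous with respect to the Bayesian marginal $\int P_\vt^n\dd\Pi(\vt)$. The posterior law of $\theta$ is $\Pi_n$, and that of $h=\sqrt n(\theta-\vt_0)$ is $Q_n$.

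\subsection{The Bernstein--von Mises theorem and posterior tails}

The following assumption is in force throughout.

\begin{assumption}[BvM conditions]\label{a:bvm}
The model is differentiable in quadratic mean at $\vt_0$, with score $\sigma$ and nonsingular Fisher information $I$. For each $\delta>0$ there are tests of $\vt_0$ against $\Theta\setminus B_\delta$ whose error probabilities tend to zero uniformly. The prior has a Lebesgue density that is continuous and positive near $\vt_0$.
\end{assumption}

Put $\Delta_n=r_nI^{-1}\sum_i\sigma(X_i)$, $\Gamma=\mathcal N_d(0,I^{-1})$ and $\Gamma_n=\mathcal N_d(\Delta_n,I^{-1})$, and let $Y\sim\Gamma$. The BvM theorem \cite[Theorem 10.1]{vdV} states that
\begin{equation}\label{e:bvm}
\norm{Q_n-\Gamma_n}_{\mathsf{TV}}=o_P(1).
\end{equation}
The testing argument behind it also controls the tails.

\begin{proposition}\label{p:tail}
For all $a\ge0$, $\delta>0$ and $\Pi$-integrable $L\ge0$,
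\[
n^a\int_{\Theta\setminus B_\delta}L\dd\Pi_n=o_P(1),\qquad \int_{\norm h\le\delta\sqrt n}\norm h^a\dd Q_n(h)=O_P(1).
\]
\end{proposition}

The next assumption is used only in Theorems~\ref{t:two} and~\ref{t:W}.

\begin{assumption}[Smoothness of order $k\ge3$]\label{a:smooth}
For some $\varepsilon>0$, the prior density is Lipschitz on $B_\varepsilon$ and the laws $P_\vt$, $\vt\in B_\varepsilon$, are equivalent. The function $\Lambda_\vt(x)=\log(\mathrm dP_\vt/\mathrm dP_{\vt_0})(x)$ is $C^k$ in $\vt\in B_\varepsilon$. Its partial derivatives of orders $1,\dots,k$ are bounded in modulus by a function $H(x)\ge1$ with $\sup_{\vt\in B_\varepsilon}\int H^m\dd P_\vt<\infty$ for all $m$.
\end{assumption}

No regularity in $x$ is required. The conditions on the model hold for smoothly parametrized exponential families, with any carrier measure, in the interior of the natural parameter space.

\subsection{Bayes estimators, consistency and efficiency}

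A loss is a measurable map $\ell:\Theta\times\Theta\to[0,\infty)$. As in \cite[Theorem 2]{RLM}, we always assume that for some $\varepsilon>0$,
\begin{equation}\label{e:env}
\ell(t,\vt)\le L(\vt)\quad(t\in B_\varepsilon,\ \vt\in\Theta),\qquad \int L\dd\Pi<\infty .
\end{equation}
A \emph{Bayes estimator} $\hat\theta_n$ is a measurable minimizer of $t\mapsto\int\ell(t,\vt)\dd\Pi_n(\vt)$ over $\Theta$. It need not be unique. Put $T_n=\sqrt n(\hat\theta_n-\vt_0)$. We call $\hat\theta_n$ \emph{efficient} if
\[
T_n=\Delta_n+o_P(1).
\]
This is equivalent to being best regular \cite[Lemma 8.14]{vdV}, and it implies $T_n\rightsquigarrow\mathcal N_d(0,I^{-1})$. The separation condition of \cite{RLM} gives consistency without any growth bound.

\begin{proposition}[Consistency]\label{p:cons}
Suppose that $\ell(\vt_0,\vt)\to0$ as $\vt\to\vt_0$, and that for each $M>0$ there is $\delta>0$ with $\inf\{\ell(t,\vt):t\notin B_M,\ \vt\in B_\delta\}>0$. Then every Bayes estimator is consistent.
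\end{proposition}

\section{Weak convergence of Bayes estimators for losses of general local order}\label{s:weak}

\begin{assumption}[Scaling]\label{a:scale}
There are $\varepsilon>0$ and a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(2r)\le C\omega(r)$ such that:
\begin{itemize}
\item[(S1)] $\ell\le\omega(r)$ on $B_r\times B_r$ for all $r\le\varepsilon$.
\item[(S2)] For each $A>0$ there is $R>0$ such that, for all small $r$, $\ell(t,\vt)\ge A\omega(r)$ whenever $Rr\le\norm{t-\vt_0}\le\varepsilon$ and $\vt\in B_r$.
\end{itemize}
\end{assumption}

Define the rescaled loss and posterior risk by
\[
\ell_r(t,h)=\frac{\ell(\vt_0+rt,\vt_0+rh)}{\omega(r)},\qquad Z_n(t)=\int\ell_{r_n}(t,h)\dd Q_n(h).
\]

\begin{theorem}[Weak convergence]\label{t:main}
Let Assumption~\ref{a:scale} hold and let $\hat\theta_n$ be a consistent Bayes estimator.
\begin{itemize}
\item[(i)] $T_n=O_P(1)$.
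\item[(ii)] If $Z_n\rightsquigarrow Z$ in $\ell^\infty(K)$ for every compact $K$, and $Z$ is almost surely continuous with a unique minimizer $G$, then $T_n\rightsquigarrow G$.
\item[(iii)] Suppose that there are even quasiconvex functions $f_r:\R^d\to[0,\infty]$ such that, for every $M>0$,
\begin{equation}\label{e:bowl}
\lim_{r\downarrow0}\ \sup_{\norm t\le M}\int_{\norm h\le M}\min\{1,|\ell_r(t,h)-f_r(t-h)|\}\dd h=0.
\end{equation}
Then $\hat\theta_n$ is efficient.
\end{itemize}
\end{theorem}

The two-sided bound in (R1) implies Assumption~\ref{a:scale} with $\omega(r)=Cr^p$. Part (ii) therefore gives \cite[Theorem 2]{RLM} without (R2) and without the prior moment. In part (iii), none of $f_r$, $\ell_r$ and $Z_n$ has to converge.

\section{Asymptotic efficiency of Bayes estimators under losses with convex structure}\label{s:eff}

\subsection{Losses with one local order}

A \emph{gauge} is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that $c\lambda^\alpha\le\omega(\lambda r)/\omega(r)\le C\lambda^\beta$ for some $\alpha,\beta>0$ and all $r>0$, $\lambda\ge1$. We call $\ell$ \emph{isotropic} if, for some gauge $\omega$ and some $\varepsilon>0$,
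\[
c\,\omega(\norm{t-\vt})\le\ell(t,\vt)\le C\omega(\norm{t-\vt}),\qquad t,\vt\in B_\varepsilon .
\]
Discrepancies between $P_t$ and $P_\vt$ are rarely convex in the parameters, but they are often jointly convex in the measures. This motivates the following notion.

\begin{definition}[Convex lift]\label{d:lift}
An isotropic loss with gauge $\omega$ has a \emph{convex lift} if there is an integer $k$ such that, for each small $r$, there exist
\begin{itemize}
\item a symmetric convex set $U_r$ in a real vector space,
\item a jointly quasiconvex $D_r:U_r\times U_r\to[0,\infty)$ with $D_r(x,y)=D_r(y,x)$ and $D_r(x,x)=0$,
\item a polynomial map $\Psi_r$ of degree at most $k$ with $\Psi_r(\vt_0)=0$ and $\Psi_r(B_r)\subseteq\delta_rU_r$,
\end{itemize}
where, as $r\downarrow0$, we have $\delta_r\to0$ and
\[
\sup_{t,\vt\in B_r}|\ell(t,\vt)-D_r(\Psi_r(t),\Psi_r(\vt))|=o(\omega(r)).
\]
\end{definition}

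In applications $\Psi_r$ is a Taylor polynomial of $\vt\mapsto P_\vt-P_{\vt_0}$.

\begin{theorem}\label{t:lift}
If $\ell$ is isotropic and has a convex lift, then every consistent Bayes estimator is efficient.
\end{theorem}

The proof shows that joint convexity makes $D_r$ almost translation invariant, and that isotropy makes the nonlinear part of $\Psi_r$ negligible as measured by $D_r$.

\subsection{Losses with two local orders}

Fix $1\le q\le p$ and $q<\gamma\le q+1$, and consider the following conditions.
\begin{itemize}
\item[(T1)] For some $\varepsilon>0$, $c\norm{t-\vt}^p\le\ell(t,\vt)\le C\norm{t-\vt}^q$ for all $t,\vt\in B_\varepsilon$.
\item[(T2)] For each small $r$ there is an even convex function $f_r$ on $\{\norm u\le2r\}$ with $|\ell(t,\vt)-f_r(t-\vt)|\le Cr^\gamma$ for all $t,\vt\in B_r$.
\end{itemize}
For instance, (T2) holds with $\gamma=q+1$ if $\ell(t,\vt)=a(t,\vt)f(t-\vt)$, where $a$ is Lipschitz and $f(u)=O(\norm u^q)$ is even and convex.

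\begin{theorem}[Sharp condition on the exponents]\label{t:two}
Put $\kappa=p+(d-1)(p/q-1)$.
\begin{itemize}
\item[(i)] If $\kappa<\gamma$, then under Assumption~\ref{a:smooth}, (T1) and (T2), every consistent Bayes estimator is efficient.
\item[(ii)] If $\kappa\ge\gamma$, there are a model, a prior and a loss satisfying these conditions for which all Bayes estimators are consistent and none is efficient. If $d\ge2$ and $\gamma=q+1$, this can happen at all interior points $\vt_0$ simultaneously.
\end{itemize}
\end{theorem}

The dimension enters for the following reason. A displacement of size $r$ in a weak direction costs $r^p$. This cost may be visible only where the $d-1$ strong directions cost less, that is, in a tube of radius $r^{p/q}$. At $r=r_n$ the tube has posterior mass of order $r^{(d-1)(p/q-1)}$, so the risk may rise by as little as $r^\kappa$.

\section{Examples}\label{s:ex}

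\subsection{Wasserstein losses}

Let $(\mathcal X,\varrho)$ be a Polish metric space and $p\ge1$. Write $W_p^p(P,Q)$ for the infimum of $\int\varrho^p\dd\pi$ over all couplings $\pi$ of $P$ and $Q$. All $P_\vt$ are assumed to have finite $p$th moments.

\begin{theorem}\label{t:W}
Let $\ell(t,\vt)=W_p^p(P_t,P_\vt)$. Let Assumption~\ref{a:smooth} hold with $k>p$ and $H\ge\varrho(\cdot,x_0)$ for some $x_0\in\mathcal X$. Suppose that $\int\ell(\vt_0,\vt)\dd\Pi(\vt)<\infty$ and that $\inf_{t\notin B_\delta}\ell(t,\vt_0)>0$ for every $\delta>0$. Then every Bayes estimator is efficient in each of the following cases:
\begin{itemize}
\item[(a)] $p<1+1/d$;
\item[(b)] $\mathcal X=\R$ with the usual metric and $p<2$;
\item[(c)] $p$ is arbitrary and $\ell$ is isotropic.
\end{itemize}
The bounds in (a) and (b) are sharp. For every $d\ge1$ and $p\ge1+1/d$ there is a $d$-parameter model on some Polish space that satisfies the hypotheses and has no efficient Bayes estimator. For every $p\ge2$ there is such a model on $\R$, with $d=1$.
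\end{theorem}

\subsection{Further losses}

\begin{example}[Logarithmic and quadratic losses]
The loss $|t-\vt|\log(1/|t-\vt|)$ on $\Theta=[0,1)$ is named in \cite{RLM} as lying outside their theory. It is isotropic, with a gauge equal to $r\log(1/r)$ near zero. It has the convex lift $\Psi_r(t)=t-\vt_0$, $D_r(x,y)=\omega(|x-y|)$. By Proposition~\ref{p:cons} and Theorem~\ref{t:lift}, its Bayes estimators are efficient. The same $\Psi_r$, with a quadratic form as $D_r$, recovers \cite[Theorem 3]{RLM} on locally quadratic losses.
\end{example}

\begin{example}[No limiting loss]
Let $g(x)=x^{3/2}(1+\epsilon\sin\log x)$. For small $\epsilon>0$, $g$ is increasing and convex and $\sqrt g$ is concave, so $\varrho(x,y)=g(|x-y|)^{1/2}$ is a metric on $\R$. Take $P_\vt=\mathcal N(e^\vt,1)$ with the uniform prior on $[-1,1]$. Jensen's inequality gives $W_2^2(P_t,P_\vt)=g(|e^t-e^\vt|)$. This loss satisfies (R1) with exponent $3/2$, but $r^{-3/2}\ell(\vt_0+rt,\vt_0+rh)$ has no limit for $t\ne h$. Theorem~\ref{t:W}(c) nevertheless gives efficiency.
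\end{example}

\subsection{Beyond the thresholds}

For large $p$ even the rate $n^{-1/2}$ can be lost, at every parameter of an elementary model.

\begin{example}[A model with an atom]\label{x:atom}
Let $\mathcal E$ be standard exponential. Under $P_{(w,b)}$, let $X=0$ with probability $w$ and $X=1+b\mathcal E$ otherwise. Take the uniform prior on a compact rectangle $\Theta\subset(0,1)\times(0,\infty)$. The loss $W_p^p$ has order $1$ in $w$ and order $p$ in $b$, so (R1) fails for every $p>1$. For $p<2$, Bayes estimators are efficient at every interior point, by Theorem~\ref{t:W}(b). For $p>3$, $\norm{T_n}\to\infty$ in probability at every interior point; see Appendix~\ref{s:pfex}.
\end{example}

\section{Discussion}\label{s:disc}

Parts (i) and (ii) of Theorem~\ref{t:main} follow the classical scheme of tightness and argmin continuity used in \cite{IH,vdV,RLM}. The efficiency results instead compare the posterior risk directly with its value at $\vt_0+r_n\Delta_n$. They use versions of Anderson's inequality \cite{And} that are uniform over the possible shapes of the loss, which is why no limiting loss is needed. The condition $\kappa<\gamma$ resembles the dimension-dependent restrictions for variational integrals with two growth exponents \cite{Mar}, although no result of that theory is used.

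Theorems~\ref{t:two} and~\ref{t:W} require more smoothness of the model than \cite{RLM} does. Their thresholds are sharp over the stated classes, and individual models may be efficient beyond them. The examples at the two Wasserstein thresholds are shown to fail at one parameter value, and the example for $1+1/d$ uses a non-Euclidean ground metric. We do not know the exact threshold for Euclidean sample spaces of dimension at least two.

\appendix

\section{Technical results}

Since every assumption persists when $\varepsilon$ is decreased, we use one small $\varepsilon$ for all of them, with $B_\varepsilon\subseteq\Theta$.

The first lemma abstracts the familiar fact that adding common mass to two measures does not increase their transport cost.

\begin{lemma}\label{l:shift}
Let $U$ be symmetric and convex, and let $D:U\times U\to[0,\infty)$ be jointly quasiconvex and zero on the diagonal. Put $N(\xi)=D(\xi/2,-\xi/2)$ for $\xi\in2U$. If $0<\delta\le1/2$, $\lambda=1-\delta$ and $x,y\in\delta U$, then
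\[
N(\lambda(x-y))\le D(x,y)\le N((x-y)/\lambda).
\]
\end{lemma}

\begin{proof}
Let $\xi=x-y$ and $z=(x+y)/(2\delta)$. Both $z$ and $\xi/(2\lambda)$ lie in $U$. Apply quasiconvexity to the convex combinations
\[
\bigl(\tfrac{\lambda\xi}2,-\tfrac{\lambda\xi}2\bigr)=\lambda(x,y)+\delta(-\lambda z,-\lambda z),\qquad
(x,y)=\lambda\bigl(\tfrac\xi{2\lambda},-\tfrac\xi{2\lambda}\bigr)+\delta(z,z).\qedhere
\]
\end{proof}

The next lemma is a standard posterior expansion, cf.\ \cite{John}. We prove the form needed here.

\begin{lemma}\label{l:rate}
Under Assumption~\ref{a:smooth} there is $\delta>0$ such that, for all $a\ge0$,
\[
\int_{\norm h\le\delta\sqrt n}(1+\norm h)^a\dd|Q_n-\Gamma_n|(h)=O_P(r_n).
\]
\end{lemma}

\begin{proof}
By Taylor's formula and the moment bounds, $\vt\mapsto e^{\Lambda_\vt}$ is twice continuously differentiable in $L^1(P_{\vt_0})$. Hence $\int\nabla^2\Lambda_{\vt_0}\dd P_{\vt_0}=-I$. Expand $\sum_i\Lambda_{\vt_0+r_nh}(X_i)$ to second order. Apply the central limit theorem to the Hessian and the law of large numbers to $H$, and use that the prior density is Lipschitz. This gives $\mathrm dQ_n=c_ne^{\zeta_n}\dd\Gamma_n$ on $\{\norm h\le\varepsilon\sqrt n\}$, where $c_n$ does not depend on $h$ and, with probability tending to one,
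\[
|\zeta_n(h)|\le r_n\bigl(C\norm h+V_n\norm h^2+C\norm h^3\bigr),\qquad V_n=O_P(1).
\]
For small $\delta$, the right side is at most $C+h^\top Ih/4$ on $\{\norm h\le\delta\sqrt n\}$, with probability tending to one. Since $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$ and $\Delta_n=O_P(1)$,
\[
\int_{\norm h\le\delta\sqrt n}(1+\norm h)^a|e^{\zeta_n}-1|\dd\Gamma_n=O_P(r_n).
\]
Both $\Gamma_n$ and, by Proposition~\ref{p:tail}, $Q_n$ give this ball mass $1-o_P(r_n)$. Thus $c_n=1+O_P(r_n)$, and the claim follows.
\end{proof}

For an even convex $f$ we have $f(u+z)+f(u-z)\ge2\max\{f(u),f(z)\}$. Therefore
\begin{equation}\label{e:second}
f(u+z)+f(u-z)-2f(z)\ge2\bigl(f(u)-f(z)\bigr)_+ .
\end{equation}
The last lemma reduces efficiency to a lower bound on this second difference.

\begin{lemma}\label{l:gap}
Let Assumption~\ref{a:smooth}, (T1) and (T2) hold. Fix $\kappa_0>0$ and $\tau\in(0,1)$ with $\kappa_0<(1-\tau)\gamma$. For small $u\ne0$ put
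\[
s=\norm u,\qquad\rho=s^{1-\tau},\qquad J(u,z)=f_\rho(u+z)+f_\rho(u-z)-2f_\rho(z).
\]
Suppose that for each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all small $u$ and all $0<r\le s/\eta$,
\begin{equation}\label{e:gap}
\E\bigl[J(u,rY)\mathbf 1\{r\norm Y\le s\}\bigr]\ge c_\eta s^{\kappa_0}.
\end{equation}
Then every consistent Bayes estimator is efficient.
\end{lemma}

\begin{proof}
Let $r=r_n$, $\tilde\theta=\vt_0+r\Delta_n$ and $u=\hat\theta_n-\tilde\theta$, so that $s=o_P(1)$. Fix $\eta$. We work on the event $\{s\ge\eta r\}$ and show that its probability tends to zero.

On this event $\norm{\tilde\theta-\vt_0}\le s\norm{\Delta_n}/\eta$, while $s/\rho=s^\tau=o_P(1)$. After discarding an event of vanishing probability, we may thus assume that $\norm{\tilde\theta-\vt_0}+s\le\rho/2$ and that $\rho$ is below any prescribed constant. Let $B=\{\vt:\norm{\vt-\tilde\theta}\le\rho/2\}\subseteq B_\rho$. Optimality of $\hat\theta_n$ and $\ell\ge0$ give
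\[
0\ge\int_B\bigl[\ell(\tilde\theta+u,\vt)-\ell(\tilde\theta,\vt)\bigr]\dd\Pi_n-\int_{\Theta\setminus B}\ell(\tilde\theta,\vt)\dd\Pi_n .
\]
As $\rho/r\ge\eta r^{-\tau}$, the last integral is at most
\[
C\,Q_n\bigl(\norm{h-\Delta_n}>\eta r^{-\tau}/2,\ \norm h\le\varepsilon\sqrt n\bigr)+\int_{\Theta\setminus B_\varepsilon}L\dd\Pi_n .
\]
This is $o_P(r^{q+1})$, by Proposition~\ref{p:tail} and Markov's inequality with a high moment.

By (T1), the first integrand is bounded in modulus by $C_\eta s^q(1+\norm{h-\Delta_n})^q$. By Lemma~\ref{l:rate}, replacing $Q_n$ with $\Gamma_n$ changes its integral by at most $s^qO_P(r)$. Replacing $\ell$ with $f_\rho$ then changes it by at most $C\rho^\gamma$. By the symmetry of $Y$, the resulting integral equals $\frac12\E[J(u,rY)\mathbf 1\{r\norm Y\le\rho/2\}]$. Since $J\ge0$ and $r\le s/\eta$, \eqref{e:gap} yields
\[
0\ge\tfrac12c_\eta s^{\kappa_0}-O_P(1)s^{q+1}-Cs^{(1-\tau)\gamma}.
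\]
Both error exponents exceed $\kappa_0$, and $0<s=o_P(1)$. Hence the probability of this inequality tends to zero.
\end{proof}

\section{Proofs and technical derivations}

\subsection{Proofs for Section~\ref{s:frame}}

\begin{proof}[Proof of Proposition~\ref{p:tail}]
We follow \cite[Chapter 10]{vdV}. By \cite[Lemma 10.3]{vdV}, for every $M_n\to\infty$ there are tests $\phi_n=o_P(1)$ such that, for large $n$,
\[
\int(1-\phi_n)\dd P_\vt^n\le e^{-cn\min(1,\norm{\vt-\vt_0}^2)}\qquad\text{if }\norm{\vt-\vt_0}\ge M_nr_n .
\]
Let $\bar P_n=\Pi(B_{r_n})^{-1}\int_{B_{r_n}}P^n_\vt\dd\Pi(\vt)$. By local asymptotic normality, $P_{\vt_0}^n$ is contiguous to $P^n_{\vt_n}$ for every sequence $\vt_n\in B_{r_n}$, and hence to $\bar P_n$. Also, $\bar P_n$ is at most $Cn^{d/2}$ times the Bayesian marginal. So for $g_n\ge0$ supported in $\{\norm{\vt-\vt_0}\ge M_nr_n\}$,
\[
\int(1-\phi_n)\Bigl(\int g_n\dd\Pi_n\Bigr)\dd\bar P_n\le Cn^{d/2}\int g_n(\vt)e^{-cn\min(1,\norm{\vt-\vt_0}^2)}\dd\Pi(\vt).
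\]
Whenever the right side tends to zero, it follows that $\int g_n\dd\Pi_n=o_P(1)$. Taking $M_n=n^{1/4}$ and $g_n=n^aL\mathbf 1_{\Theta\setminus B_\delta}$ proves the first claim.

By the first claim, it suffices to prove the second for small $\delta$. Take $g_n=\norm h^a\mathbf 1\{M_n\le\norm h\le\delta\sqrt n\}$. The right side is at most $C\int_{\norm h\ge M_n}\norm h^ae^{-c\norm h^2}\dd h\to0$. The integral in the second claim is thus at most $M_n^a+o_P(1)$ for every $M_n\to\infty$, so it is tight.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cons}]
For every $\delta$, Proposition~\ref{p:tail} and \eqref{e:env} bound the posterior risk at $\vt_0$ by $\sup_{B_\delta}\ell(\vt_0,\cdot)+o_P(1)$. This risk is therefore $o_P(1)$. For suitable $\delta$, the risk at every $t\notin B_M$ is at least $c\,\Pi_n(B_\delta)=c-o_P(1)$.
\end{proof}

\subsection{Proofs for Section~\ref{s:weak}}

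\begin{proof}[Proof of Theorem~\ref{t:main}]
Doubling gives $\omega(\lambda r)\le C\lambda^\beta\omega(r)$ for some $\beta>0$ and all $\lambda\ge1$. For $\norm t\le M$ and small $r$, (S1) and \eqref{e:env} therefore imply
\begin{equation}\label{e:poly}
\ell_r(t,h)\le\begin{cases}C_M(1+\norm h)^\beta,&r\norm h\le\varepsilon,\\ Cr^{-\beta}L(\vt_0+rh),&r\norm h>\varepsilon.\end{cases}
\end{equation}

(i) By \eqref{e:poly} and Proposition~\ref{p:tail}, $Z_n(0)=O_P(1)$. Given $A$, take $R$ from (S2). For large $n$, the event $R\le\norm{T_n}\le\varepsilon\sqrt n$ implies
\[
Z_n(0)\ge Z_n(T_n)\ge A\,Q_n(\norm h\le1).
\]
By \eqref{e:bvm}, $Q_n(\norm h\le1)$ converges weakly to a positive variable. The limit superior of the probability of this event thus tends to zero as $A\to\infty$. Consistency rules out $\norm{T_n}>\varepsilon\sqrt n$.

(ii) The minimizers $T_n$ of $Z_n$ are tight, so the argmax theorem \cite[Corollary 5.58]{vdV} applies.

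(iii) The sets $K_{r,s}=\{f_r\le s\}$ are symmetric and convex. Take $R$ from (S2) with $A=4$. We claim that for small $r$,
\begin{equation}\label{e:sand}
\{\norm u\le1/2\}\subseteq K_{r,2}\subseteq K_{r,3}\subseteq\{\norm u\le2R\}.
\end{equation}
By (S1), $\ell_r(0,h)\le1$ for $\norm h\le1$. By \eqref{e:bowl}, $K_{r,2}$ then covers the unit ball up to volume $o(1)$. If it missed a point of norm at most $1/2$, a separating hyperplane would cut off a cap of volume bounded below. This proves the first inclusion. If the last one failed, $K_{r,3}$ would contain a point $v$ of norm $2R$, and hence the ball of radius $1/4$ about $v/2$. Then $f_r(v/2-h)\le3$ and $\ell_r(v/2,h)\ge4$ for $\norm h\le1/4$, contrary to \eqref{e:bowl}.

Anderson's theorem \cite{And} states that $x\mapsto\Gamma(K+xu)$ is nonincreasing on $[0,\infty)$ for symmetric convex $K$. If $K$ is a convex body and $u\ne0$, this function is also real analytic, is positive and tends to zero. It is then strictly decreasing. Now fix $\eta,M>0$. The closed symmetric convex sets between the two balls in \eqref{e:sand} form a compact family in the Hausdorff metric, and $(K,u)\mapsto\Gamma(K+u)$ is continuous. Boundaries of convex sets are null. Hence there is $c_0>0$ such that, for small $r$,
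\[
\Gamma(K_{r,s})-\Gamma(K_{r,s}+u)\ge c_0\qquad(2\le s\le3,\ \eta\le\norm u\le2M).
\]
For $S\ge3$ put $F_r(u)=\E\min\{f_r(u-Y),S\}$. Using Anderson's theorem at the other levels, we get
\begin{equation}\label{e:and}
F_r(u)-F_r(0)=\int_0^S\bigl[\Gamma(K_{r,s})-\Gamma(K_{r,s}+u)\bigr]\dd s\ge c_0\qquad(\eta\le\norm u\le2M).
\end{equation}

Let $Z_n^S(t)=\int\min\{\ell_{r_n}(t,h),S\}\dd Q_n$. Then
\[
\sup_{\norm t\le M}|Z_n^S(t)-F_{r_n}(t-\Delta_n)|=o_P(1).
\]
Indeed, on any fixed ball in $h$ this follows from \eqref{e:bvm} and \eqref{e:bowl}. The complement of the ball contributes at most $S$ times its $(Q_n+\Gamma_n)$-mass, which is small in probability when the ball is large. Further, $(x-S)_+\le\min(x,x^2/S)$ for $x\ge0$. So \eqref{e:poly} and Proposition~\ref{p:tail} give
\[
0\le Z_n(t)-Z_n^S(t)\le V_n/S+o_P(1)\qquad(\norm t\le M),
\]
where $V_n=O_P(1)$ depends on neither $S$ nor $t$. On the event that $\norm{T_n},\norm{\Delta_n}\le M$ and $\norm{T_n-\Delta_n}\ge\eta$, \eqref{e:and} now yields
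\[
0\ge Z_n(T_n)-Z_n(\Delta_n)\ge c_0-V_n/S-o_P(1).
\]
Letting $n\to\infty$ and then $S\to\infty$ shows that the probability of this event tends to zero. Since $M$ is arbitrary, part (i) completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{s:eff}}

\begin{proof}[Proof of Theorem~\ref{t:lift}]
Isotropy gives Assumption~\ref{a:scale} after multiplying $\omega$ by a constant. It remains to verify \eqref{e:bowl}.

Since $\omega(Rr)\le CR^\beta\omega(r)$, we can let $R=R(r)\to\infty$ so slowly that $Rr\to0$ and the error in Definition~\ref{d:lift} at radius $Rr$ is $o(\omega(r))$. Put
\[
D=D_{Rr}/\omega(r),\quad\Phi(t)=\Psi_{Rr}(\vt_0+rt),\quad\tilde\ell_r(t,h)=D(\Phi(t),\Phi(h)),\quad\lambda=1-\delta_{Rr}.
\]
Then $\lambda\to1$, and $\ell_r-\tilde\ell_r\to0$ uniformly for $\norm t,\norm h\le R$. Define $N$ as in Lemma~\ref{l:shift}, with $N=\infty$ outside $2U_{Rr}$. Write $\Phi=\Phi_1+\dots+\Phi_k$ with $\Phi_j$ homogeneous of degree $j$. The function $f_r=N\circ\Phi_1$ is even and quasiconvex.

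Fix $M,s>0$. Let $|\cdot|_s$ be the Minkowski functional of $\{N\le s\}$. It is a seminorm with values in $[0,\infty]$, depending on $r$, and
\[
|\xi|_s<1\ \Longrightarrow\ N(\xi)\le s\ \Longrightarrow\ |\xi|_s\le1 .
\]
By isotropy and $\omega(ar)\le Ca^\alpha\omega(r)$ for $a\le1$, there is $a\in(0,1)$, independent of $r$, such that $\ell_r(t,h)\le s/2$ whenever $\norm t,\norm h\le R$ and $\norm{t-h}\le a$. For small $r$, Lemma~\ref{l:shift} gives $|\Phi(t)-\Phi(h)|_s\le1/\lambda\le2$ for such pairs. Summing along a segment yields $|\Phi(t)|_s\le4R/a$ for $\norm t\le R$.

By inverting a Vandermonde matrix, each $\Phi_j(t)$ is a linear combination of $\Phi(it/k)$, $i=1,\dots,k$, with coefficients depending only on $j$ and $k$. So $|\Phi_j(t)|_s\le C_kR/a$ for $\norm t\le R$. By homogeneity, $|\Phi_j(t)|_s\le C_k(R/a)(M/R)^j$ for $\norm t\le M$. This tends to zero for $j\ge2$, whence
\begin{equation}\label{e:lin}
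\sup_{\norm t\le M}|\Phi(t)-\Phi_1(t)|_s\to0 .
\end{equation}

Fix $\eta\in(0,1/2)$, and let $r$ be small and $\norm t,\norm h\le M$. If $|\Phi_1(t-h)|_s\le1-\eta$, then \eqref{e:lin} and Lemma~\ref{l:shift} show that both $\tilde\ell_r(t,h)$ and $f_r(t-h)$ are at most $s$. If $|\Phi_1(t-h)|_s\ge1+\eta$, both exceed $s$. The remaining values of $t-h$ meet each ray from the origin in an interval of length at most $C_M\eta$, so they have volume at most $C_M'\eta$. As $\eta$ is arbitrary, the inequalities $\tilde\ell_r(t,h)\le s$ and $f_r(t-h)\le s$ are equivalent outside a set of $h$ of volume $o(1)$, uniformly in $t$.

Finally, $\tilde\ell_r$ is bounded for $\norm t,\norm h\le M$, uniformly in small $r$. Given $s_0>0$, apply the equivalence at the finitely many levels $s_0,2s_0,\dots$ needed to pass this bound. Then $|\tilde\ell_r(t,h)-f_r(t-h)|\le s_0$ outside a set of volume $o(1)$. This proves \eqref{e:bowl}.
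\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}(i)]
We apply Lemma~\ref{l:gap} with $\kappa_0=\kappa$ and small $\tau$. For $c_0\in(0,1/2]$ consider the tube
\[
\mathcal T=\bigl\{xu+v:\ |x|\le1/2,\ v\perp u,\ \norm v\le c_0s^{p/q}\bigr\}\subseteq\{\norm z\le s\}.
\]
For $z=xu+v\in\mathcal T$, convexity and evenness give
\[
2f_\rho(z)\le f_\rho(2xu)+f_\rho(2v)\le f_\rho(u)+f_\rho(2v).
\]
By \eqref{e:second}, (T1) and (T2),
\[
J(u,z)\ge f_\rho(u)-f_\rho(2v)\ge cs^p-C(2c_0)^qs^p-C\rho^\gamma .
\]
Here $\rho^\gamma=o(s^\kappa)$ and $\kappa\ge p$. For small $c_0$ we obtain $J(u,z)\ge cs^p/2$ on $\mathcal T$.

If $r\le s/\eta$, then $\mathcal T/r$ contains a centered cylinder of length $\eta$ and radius $c_0\eta s^{p/q-1}$. This cylinder lies in the unit ball, so $\Gamma(\mathcal T/r)\ge c_\eta s^{(d-1)(p/q-1)}$. Since $J\ge0$, \eqref{e:gap} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}(ii)]
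Note that $\kappa\ge\gamma>q$ forces $p>q$. Write $\vt=(\vt',\vt_d)$, where $\vt'$ is absent if $d=1$. Take the uniform prior on $\Theta=[-1,1]^d$, $\vt_0=0$, $a=\gamma/q>1$, and
\begin{equation}\label{e:cex}
\begin{aligned}
P_\vt&=\mathcal N_{d+1}\bigl((\vt,\vt_d^2),\mathrm{Id}\bigr),\\
\ell(t,\vt)&=\max\bigl\{\norm{t'-\vt'}^q,|t_d-\vt_d|^p\bigr\}+\bigl||t_d|^a-|\vt_d|^a\bigr|^q .
\end{aligned}
\end{equation}
Assumptions~\ref{a:bvm} and~\ref{a:smooth} hold, with tests based on the sample mean, and so does (T1). The maximum is an even convex function of $t-\vt$, and the last term is at most $r^\gamma$ on $B_r\times B_r$. This gives (T2). The loss is continuous and positive off the diagonal, and $\Theta$ is compact. So Bayes estimators exist, and they are consistent by Proposition~\ref{p:cons}.

Suppose that one of them is efficient, and let $r=r_n$. Keep $\hat\theta_n'$ fixed and use $\max(x,y)=x+(y-x)_+$. Then $T_{n,d}$ minimizes
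\[
K_n(v)=\int\bigl||v|^a-|h_d|^a\bigr|^q\dd Q_n+r^{-\gamma}\int\bigl(r^p|v-h_d|^p-r^q\norm{T_n'-h'}^q\bigr)_+\dd Q_n .
\]
Under $Q_n$, $h'$ is independent of $h_d$ and has the law $\mathcal N_{d-1}(\Delta_n',\mathrm{Id})$ conditioned on $[-\sqrt n,\sqrt n]^{d-1}$. Call its density $\varphi_n$. Substitute $h'=T_n'+r^{p/q-1}|v-h_d|^{p/q}w$, and put $\beta=p+(d-1)p/q$. The second term of $K_n(v)$ becomes
\[
r^{\kappa-\gamma}\int|v-h_d|^\beta\Bigl(\int(1-\norm w^q)_+\,\varphi_n(h')\dd w\Bigr)\dd Q_n(h_d),
\]
where the inner integral is $1$ if $d=1$. We have $T_n'-\Delta_n'=o_P(1)$ and $p>q$. So the inner integral tends in probability to a positive constant, uniformly for bounded $v$ and $h_d$. It is also uniformly bounded with probability tending to one. By \eqref{e:bvm} and Proposition~\ref{p:tail}, $K_n(v)=K(v,\Delta_{n,d})+o_P(1)$ uniformly on compact sets, where
\begin{equation}\label{e:K}
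K(v,y)=\E\bigl||v|^a-|y+\xi|^a\bigr|^q+c_*\E|v-y-\xi|^\beta .
\end{equation}
Here $\xi$ is centered normal and $c_*\ge0$, with $c_*=0$ if $\kappa>\gamma$.

Efficiency gives $K(\Delta_{n,d},\Delta_{n,d})\le K(v,\Delta_{n,d})+o_P(1)$ for each $v$. The function $K$ is continuous and the limit law of $\Delta_{n,d}$ has full support. Hence $K(y,y)\le K(v,y)$ for all $v,y$. But for $y>0$, with $\zeta_y=y^a-|y+\xi|^a$,
\[
\partial_vK(v,y)\big|_{v=y}=qa\,y^{a-1}\,\E\bigl[\operatorname{sgn}(\zeta_y)|\zeta_y|^{q-1}\bigr].
\]
The expectation tends to $-\E|\xi|^{a(q-1)}<0$ as $y\downarrow0$. This is a contradiction.

For $d\ge2$ and $\gamma=q+1$, keep the model and use the loss $(2+t_d)\max\{\norm{t'-\vt'}^q,|t_d-\vt_d|^p\}$. It satisfies (T1) and (T2) at every interior $\vt_0$. Take the risk at $(\hat\theta_n',\vt_{0,d}+rv)$, subtract the term $(2+\vt_{0,d})r^q\int\norm{T_n'-h'}^q\dd Q_n$, which is free of $v$, and divide by $r^{q+1}$. Under efficiency, the same substitution gives the limit $K(v,y)=c_1v+c_*\E|v-y-\xi|^\beta$ with $c_1=\E\norm{Y'}^q>0$. Its derivative at $v=y$ is $c_1\neq0$, which is again a contradiction.
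\end{proof}

\subsection{Proofs for Section~\ref{s:ex}}\label{s:pfex}

\begin{proof}[Proof of Theorem~\ref{t:W}]
\emph{Step 1: two-sided bounds.} We use the inequality
\begin{equation}\label{e:vil}
W_p^p(P,Q)\le2^p\int\varrho(x,x_0)^p\dd|P-Q|(x)
\end{equation}
from \cite[Theorem 6.15]{Vil}. With the moment bound for $H^{p+1}$, it gives $\ell(t,\vt)\le C\norm{t-\vt}$ on $B_\varepsilon$.

Since $I$ is nonsingular, the signed measure $\ip u\sigma P_{\vt_0}$ is nonzero for $u\ne0$. Bounded Lipschitz functions separate finite signed measures. So there is a bounded Lipschitz $\varphi:\mathcal X\to\R^d$ for which $\int\varphi\sigma^\top\dd P_{\vt_0}$ is invertible. This matrix is the derivative at $\vt_0$ of the $C^1$ map $\vt\mapsto\int\varphi\dd P_\vt$. Hence $W_p(P_t,P_\vt)\ge W_1(P_t,P_\vt)\ge c\norm{t-\vt}$ near $\vt_0$.

Thus (T1) holds with $q=1$. The triangle inequality now gives \eqref{e:env} and the hypotheses of Proposition~\ref{p:cons}, so every Bayes estimator is consistent.

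\emph{Step 2: construction of a lift.} Fix a small $\chi>0$. For small $r$ let $A_r=\{H\le r^{-\chi}\}$, $\mu_\vt=P_\vt(\cdot\mid A_r)$ and $\mu=\mu_{\vt_0}$. By \eqref{e:vil} and the moment bounds, $W_p(P_\vt,\mu_\vt)=O(r^m)$ for every $m$, uniformly on $B_r$. So $\ell(t,\vt)=W_p^p(\mu_t,\mu_\vt)+O(r^m)$ on $B_r\times B_r$. Define
\[
U_r=\Bigl\{g\in L^\infty(\mu):\norm g_\infty\le1,\ \int g\dd\mu=0\Bigr\},\qquad D_r(g,g')=W_p^p\bigl((1+g)\mu,(1+g')\mu\bigr).
\]
The function $D_r$ is symmetric and vanishes on the diagonal. It is jointly convex, because couplings can be mixed. The set $A_r$ has diameter at most $2r^{-\chi}$. Gluing an optimal coupling to a maximal coupling of $(1+g)\mu$ and $(1+\tilde g)\mu$ therefore gives
\begin{equation}\label{e:lip}
|D_r(g,g')-D_r(\tilde g,g')|\le Cr^{-p\chi}\norm{g-\tilde g}_\infty .
\end{equation}

We have $\mathrm d\mu_\vt/\mathrm d\mu=e^{\Lambda_\vt}/\int e^{\Lambda_\vt}\dd\mu$. For $\vt\in B_r$ and $x\in A_r$, $|\Lambda_\vt(x)|\le Cr^{1-\chi}$. So the $\vt$-derivatives of this density of order $i\le k$ are uniformly $O(r^{-i\chi})$. Let $j=\lfloor p\rfloor\le k-1$, and let $\Psi_r$ be the Taylor polynomial of degree $j$ of $\vt\mapsto\mathrm d\mu_\vt/\mathrm d\mu-1$ at $\vt_0$. Its coefficients have $\mu$-mean zero, and $\Psi_r(B_r)\subseteq\delta_rU_r$ with $\delta_r=Cr^{1-\chi}$. The Taylor remainder is uniformly $O(r^{(j+1)(1-\chi)})$. By \eqref{e:lip},
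\begin{equation}\label{e:Wlift}
\sup_{t,\vt\in B_r}|\ell(t,\vt)-D_r(\Psi_r(t),\Psi_r(\vt))|=O\bigl(r^{(j+1)(1-\chi)-p\chi}\bigr).
\end{equation}

\emph{Step 3: case (c).} Since $j+1>p$, the error in \eqref{e:Wlift} is $o(r^p)$ for small $\chi$. By Step 1, the gauge satisfies $\omega(r)\ge cr^p$ for small $r$. So $\ell$ has a convex lift, and Theorem~\ref{t:lift} applies.

\emph{Step 4: case (a).} For any $p<2$ we have $j=1$ and $\Psi_r(\vt)=\ip{\vt-\vt_0}{\sigma_r}$, where $\sigma_r=\sigma-\int\sigma\dd\mu$. The function
\[
f_r(u)=D_r\bigl(\tfrac12\ip u{\sigma_r},-\tfrac12\ip u{\sigma_r}\bigr),\qquad\norm u\le4r,
\]
is even and convex. By Lemma~\ref{l:shift}, $D_r(\Psi_r(t),\Psi_r(\vt))$ lies between the two values $f_r((1-\delta_r)^{\pm1}(t-\vt))$. By \eqref{e:lip}, these differ from $f_r(t-\vt)$ by $O(r^{2-(p+2)\chi})$. Together with \eqref{e:Wlift}, this gives (T2) for any prescribed $\gamma\in(1,2)$, once $\chi$ is small. For $q=1$ we have $\kappa=1+d(p-1)$, which is less than $2$ in case (a). Theorem~\ref{t:two}(i) applies.

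\emph{Step 5: case (b).} By (a) we may assume $1<p<2$. Take $\gamma\in(p,2)$ and $f_r$ from Step 4. We verify \eqref{e:gap} with $\kappa_0=p$.

For laws on $\R$ with distribution functions $F_1,F_2$, we use the known formula (see \cite[Section 2]{BL})
\[
W_p^p=p(p-1)\iint_{x<y}(y-x)^{p-2}\bigl[(F_1(x)-F_2(y))_++(F_2(x)-F_1(y))_+\bigr]\dd x\dd y .
\]
It follows by applying $(b-a)_+^p=p(p-1)\iint_{a\le x<y<b}(y-x)^{p-2}\dd x\dd y$ to the quantile coupling.

Consider the objects of Steps 2 and 4 at radius $\rho$. Let $F$ be the distribution function of $\mu$, and let $\dot F(x)=\int_{(-\infty,x]}\sigma_\rho\dd\mu$. Taking $F_{1,2}=F\pm\frac12\ip u{\dot F}$ gives
\begin{gather*}
f_\rho(u)=p(p-1)\iint_{x<y}(y-x)^{p-2}\psi_{xy}(u)\dd x\dd y,\\
\psi_{xy}(u)=\Bigl(\tfrac12\bigl|\ip u{\dot F(x)+\dot F(y)}\bigr|-\bigl(F(y)-F(x)\bigr)\Bigr)_+ .
\end{gather*}
Each $\psi_{xy}$ is even and convex.

As $\rho\to0$, $\dot F$ converges uniformly to the bounded right-continuous function $\dot F_0(x)=\int_{(-\infty,x]}\sigma\dd P_{\vt_0}$. For no unit vector $e$ does $\ip e{\dot F_0}$ vanish identically. By compactness of the sphere there are $A\ge a>0$ and $l>0$ such that, for small $\rho$:
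\begin{itemize}
\item $\norm{\dot F}\le A$ everywhere;
\item for each unit vector $e$ there is an interval $\mathcal I$ of length $2l$ on which $\ip e{\dot F}$ has constant sign and modulus at least $a$.
\end{itemize}
Take $e=u/s$ and $\norm z\le as/(4A)$. If $x<y$ lie in $\mathcal I$ and $F(y)-F(x)\le as/2$, then $\psi_{xy}(u)\ge as/2$ and $\psi_{xy}(z)\le as/4$.

Put $b=als/4$, which is less than $l$ for small $s$. Since $\int_\R(F(x+b)-F(x))\dd x=b$, the set where $F(x+b)-F(x)>as/2$ has measure at most $l/2$. So the left half of $\mathcal I$ contains a set of $x$ of measure at least $l/2$ for which all $y\in(x,x+b)$ qualify. Applying \eqref{e:second} to each $\psi_{xy}$, we obtain
\[
J(u,z)\ge p\,b^{p-1}\cdot\frac l2\cdot\frac{as}2=cs^p\qquad\text{for }\norm z\le as/(4A).
\]
For $r\le s/\eta$, the probability that $rY$ lies in this ball is at least $\Gamma(\norm y\le a\eta/(4A))>0$. This proves \eqref{e:gap}, and Lemma~\ref{l:gap} gives efficiency.

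\emph{Step 6: sharpness.} Let $p\ge1+1/d$. Equip $\R^{d+1}$, with points $x=(x',x_d,x_{d+1})$, with
\[
\varrho(x,y)=\Bigl(\max\bigl\{\norm{x'-y'},|x_d-y_d|^p\bigr\}+|x_{d+1}-y_{d+1}|\Bigr)^{1/p}.
\]
This is the $\ell^p$-product of the metrics $\max\{\norm{x'-y'}^{1/p},|x_d-y_d|\}$ and $|x_{d+1}-y_{d+1}|^{1/p}$. It is complete and induces the usual topology. The model and prior of \eqref{e:cex} satisfy all hypotheses, with $H(x)=C(1+\norm x)$.

The cost $\varrho^p$ is a convex function of $x-y$. By Jensen's inequality, translation is therefore an optimal coupling of $P_t$ and $P_\vt$. So $W_p^p(P_t,P_\vt)$ is the loss in \eqref{e:cex} with $q=1$ and $a=\gamma=2$. Since $\kappa=1+d(p-1)\ge2$, the proof of Theorem~\ref{t:two}(ii) shows that no Bayes estimator is efficient at $0$.

Now let $p\ge2$ and $\mathcal X=\R$. Take the uniform prior on $[-1/2,1/2]$, $\vt_0=0$, and
\[
P_\vt=\tfrac12\bigl(\tfrac12-\vt^2\bigr)\delta_{-2}+\tfrac12\bigl(\tfrac12+\vt^2\bigr)\delta_{-1}+\tfrac12\operatorname{Law}\bigl((1+\vt)\mathcal E\bigr).
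\]
The hypotheses hold, with $I=1/2$, $H(x)=C(1+|x|)$ and tests based on the mean of the $(X_i)_+$. The quantile coupling gives
\[
2W_p^p(P_t,P_\vt)=|t^2-\vt^2|+\E[\mathcal E^p]\,|t-\vt|^p .
\]
Hence $2n$ times the posterior risk at $r_nv$ is $K(v,\Delta_n)+o_P(1)$, uniformly on compact sets, with $K$ as in \eqref{e:K} for $q=1$ and $a=\beta=2$. The argument following \eqref{e:K} rules out efficiency.
\end{proof}

\begin{proof}[Details for Example~\ref{x:atom}]
The model is an exponential family. It satisfies the hypotheses of Theorem~\ref{t:W}, with tests based on the sample mean and the proportion of zeros. Let $t=(w,b)$ and $\vt=(w',b')$. For $w\le w'$ the quantile coupling gives
\[
\ell(t,\vt)=\int_w^{w'}\Bigl(1+b\log\frac{1-w}{1-x}\Bigr)^p\dd x+(1-w')\,\E\Bigl|(b-b')\mathcal E+b\log\frac{1-w}{1-w'}\Bigr|^p .
\]
For $w>w'$ the roles of $t$ and $\vt$ are exchanged. In both cases the $b$-derivative of the second term is $O(\norm{t-\vt}^{p-1})$. The $b$-derivative of the first term vanishes if $w>w'$. Otherwise it is at least $p(w'-w)^2/2$, because $\log\frac{1-w}{1-x}\ge x-w$.

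On the event $\norm{T_n}\le M$, the $b$-derivative of the posterior risk at $\hat\theta_n$ is therefore at least
\[
\frac p2\,r_n^2\,Q_n(h_1\ge M+1)-O_P(r_n^{p-1}).
\]
For $p>3$ this is positive with probability tending to one, by \eqref{e:bvm}. But for large $n$, $\hat\theta_n$ is an interior minimizer on this event, so the derivative is zero. Hence $P^n_{\vt_0}(\norm{T_n}\le M)\to0$ for every $M$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{And} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.
\bibitem{BY} P.~J. Bickel and J.~A. Yahav. Some contributions to the asymptotic theory of Bayes solutions. \emph{Z. Wahrsch. Verw. Gebiete} 11 (1969), 257--276.
\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261 (2019), no.~1259.
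\bibitem{BM} O. Bunke and X. Milhaud. Asymptotic behavior of Bayes estimates under possibly incorrect models. \emph{Ann. Statist.} 26 (1998), 617--644.
\bibitem{Chao} M.~T. Chao. The asymptotic behavior of Bayes' estimators. \emph{Ann. Math. Statist.} 41 (1970), 601--608.
\bibitem{GKNR} Z. Goldfeld, K. Kato, S. Nietert and G. Rioux. Limit distribution theory for smooth $p$-Wasserstein distances. arXiv:2203.00159, 2022.
\bibitem{IH} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{John} R.~A. Johnson. Asymptotic expansions associated with posterior distributions. \emph{Ann. Math. Statist.} 41 (1970), 851--864.
\bibitem{Mar} P. Marcellini. Regularity of minimizers of integrals of the calculus of variations with non standard growth conditions. \emph{Arch. Rational Mech. Anal.} 105 (1989), 267--284.
\bibitem{Ogi} T. Ogihara. On asymptotic properties of Bayes type estimators with general loss functions. arXiv:1312.7795, 2013.
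\bibitem{RLM} R. Requadt, H. Li and A. Munk. Weak convergence of Bayes estimators under general loss functions. arXiv:2510.05645, 2025.
\bibitem{SM} M. Sommerfeld and A. Munk. Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. B} 80 (2018), 219--238.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Vil} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Yano} S. Yano. Invariant measures as estimators: second-order stochastic expansions and bias reduction. arXiv:2609.39355, 2026.
\end{thebibliography}
\end{document}
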